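\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\renewcommand{\div}{\operatorname{div}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\td}{{\mathbb{T}^d}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\la}{\lessapprox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1.} {\it #2.}}

\begin{document}

\title{On a Mean Field Optimal Control Problem\\ Just Beyond Newtonian Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the optimal control of an aggregation-diffusion equation on $\td$, with a quadratic control cost, a smooth positive initial density and smooth, regularizing state costs. Carrillo, Pimentel and Voskanyan solved the associated optimality system for interaction potentials in $W^{2,\infty}$. We ask how singular the potential can be before this system stops producing optimal controls. If the potential is even and its Laplacian is a finite measure, as for Newtonian attraction, we prove that on short horizons the system yields the unique minimizer among bounded controls. Our main result shows that for $d\geq3$ one can go very little further. We construct a radial attractive potential, lying in $W^{s,1}$ for all $s<2$, whose force exceeds the Newtonian one by at most a factor $\omega(|x|)\log\log(1/|x|)$, where $\omega$ diverges as slowly as desired. For this potential the state equation is globally well posed and the optimality system has smooth solutions. Nevertheless, for every horizon and every nonconstant terminal cost, no bounded control is optimal. The reason is that the noise can be switched off at an arbitrarily small price.
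\end{abstract}

\section{Introduction}

Aggregation-diffusion equations describe large populations of noisy agents which attract or repel one another; see the survey \cite{CCY}. The problem of steering such a population has been studied at the mean field level in \cite{FS,ACFK,BPTT}, among other works. In the model considered by Carrillo, Pimentel and Voskanyan \cite{CPV}, the density of agents solves
\begin{equation}\label{state}
\begin{cases}
\rho_t=\div\big((\nabla W\star\rho)\rho+F\rho\big)+\Delta\rho&\text{in }\td\times(0,T),\\
\rho(\cdot,0)=\rho_0&\text{in }\td,
\end{cases}
\end{equation}
and a planner selects the control $F$ so as to minimize
\begin{equation}\label{cost}
J(\rho,F)=\frac12\Ac(\rho,F)+\int_0^T\!\!\!\int_\td L(x,\rho)\rho\,dxdt+\int_\td\phi_T\,\rho(\cdot,T)\,dx,
\qquad
\Ac(\rho,F):=\int_0^T\!\!\!\int_\td|F|^2\rho\,dxdt.
\end{equation}
For an even potential $W$, the first order conditions are $F=\nabla\phi$ and
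\begin{equation}\label{system}
\begin{cases}
-\phi_t+\frac12|\nabla\phi|^2+(\nabla W\star\rho)\cdot\nabla\phi-\nabla W\star(\rho\nabla\phi)-U(x,\rho)=\Delta\phi,\\[1mm]
\rho_t=\div\big((\nabla W\star\rho)\rho+\rho\nabla\phi\big)+\Delta\rho,\\[1mm]
\phi(\cdot,T)=\phi_T,\qquad\rho(\cdot,0)=\rho_0,
\end{cases}
\end{equation}
where $U$ is the first variation of $\rho\mapsto\int L(x,\rho)\rho\,dx$.

The main theorem of \cite{CPV} provides a solution of the optimality system when $W\in W^{2,\infty}(\td)$. The potentials which motivate that paper are more singular: they are the Morse potentials and the power laws $|x|^a/a-|x|^b/b$ with $a>b>-d$. It is therefore natural to ask how far the hypothesis on $W$ can be weakened. One expects the obstruction to be a blow-up of the density, or the failure of an estimate for the nonlocal Hamilton-Jacobi equation. We exhibit a different one. Both \eqref{state} and \eqref{system} may have global smooth solutions while no solution of \eqref{system} is optimal.

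We work under the following standing assumptions.
\begin{enumerate}
\item[{\bf(H1)}] Potential: $W\in W^{1,1}(\td)$ is even.
\item[{\bf(H2)}] Running cost: $L(x,\rho)=L_0(x,\chi\star\rho(x))$, with $L_0\in C^\infty(\td\times\Rr)$ and $\chi\in C^\infty(\td)$ even.
\item[{\bf(H3)}] Initial and terminal data: $\rho_0,\phi_T\in C^\infty(\td)$, $\rho_0>0$ and $\int\rho_0=1$.
\end{enumerate}
A pair $(\rho,F)$ solving \eqref{state} is called \emph{admissible} if $\rho$ and $F$ are bounded; no particular bound is prescribed. We write $\rho_k\rightharpoonup\mu$ if $\sup_t d_1(\rho_k(t),\mu(t))\to0$, where $d_1$ is the $1$-Wasserstein distance. The last two terms of $J$ are continuous for this convergence. Our main result is the following example.

\begin{theorem}[The noise can be switched off]\label{thm:main}
Let $d\geq3$ and $0<R_0<1/4$, and let $\omega:(0,1)\to(0,\infty)$ be nonincreasing with $\omega(0^+)=\infty$. There is a radial potential $W_*$, nondecreasing in $|x|$, supported in $B_{R_0}$ and smooth away from the origin, such that
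\begin{equation}\label{size}
|\nabla W_*(x)|\leq\frac{\omega(|x|)\log\log(1/|x|)}{|x|^{d-1}}\ \text{ in }B_{R_0},
\qquad W_*\in W^{s,1}(\td)\ \text{ for all }s<2,
\end{equation}
and with the following properties. Let $W=W_0+W_*$, where $W_0$ is any smooth even function, possibly zero. Let $T>0$ and assume {\bf(H2)-(H3)}. Then:
\begin{enumerate}
\item[(a)] Every bounded $F$ belongs to exactly one admissible pair, and \eqref{system} has a smooth solution.
\item[(b)] Let $(\mu,F_0)$ be a smooth solution on $[0,T]$ of the equation without diffusion,
\[
\mu_t=\div\big((\nabla W\star\mu)\mu+F_0\mu\big),\qquad\mu(\cdot,0)=\rho_0.
\]
There are smooth admissible pairs with $\rho_k\rightharpoonup\mu$ and $\limsup\Ac(\rho_k,F_k)\leq\Ac(\mu,F_0)$.
\item[(c)] Let $(\mu,\bar F)$ be a smooth admissible pair with $\bar F\not\equiv0$. There are smooth admissible pairs with $\rho_k\rightharpoonup\mu$ and $\limsup\Ac(\rho_k,F_k)<\Ac(\mu,\bar F)$.
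\item[(d)] If $\phi_T$ is not constant, then $J$ has no minimizer among admissible pairs. In particular, no classical solution of \eqref{system} is optimal.
\end{enumerate}
\end{theorem}

The second result shows that the picture is different at the Newtonian singularity.

\begin{theorem}[Optimality up to the Newtonian singularity]\label{thm:pos}
Let $d\geq1$, assume {\bf(H1)-(H3)}, and suppose that $\Delta W$ is a finite signed measure.
\begin{enumerate}
\item[(a)] For each smooth admissible pair $(\bar\rho,\bar F)$ there is $C>0$ such that every admissible pair satisfies
\[
\sup_{0\leq t\leq T}\|\rho(t)-\bar\rho(t)\|_{L^1}^2\leq C\int_0^T\!\!\!\int_\td|F-\bar F|^2\rho\,dxdt.
\]
\item[(b)] There is $T_0=T_0(W,L,\rho_0,\phi_T)>0$ such that, for $T\leq T_0$, the functional $J$ has a unique minimizer among admissible pairs. It equals $(\bar\rho,\nabla\phi)$ for a smooth solution $(\phi,\bar\rho)$ of \eqref{system}.
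\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:pos} covers all even $W\in W^{2,1}(\td)$. It also covers the Morse potentials and the power laws of either sign with exponents at least $2-d$, cut off away from the origin. Hence, for $d\geq3$, the space $W^{2,\infty}$ of \cite{CPV} can be enlarged to $W^{2,1}$ on short horizons, and $s=2$ is the exact threshold in the scale $W^{s,1}$ for the short-time existence of bounded optimal controls. In terms of the size of the force, the two theorems are separated by the factor $\omega\log\log$. We do not know whether the iterated logarithm is necessary. The potential $W_*$ is a lacunary sum, and we make no claim about pure powers beyond the Newtonian one, or about counterexamples for $d\leq2$.
\end{remark}

\begin{remark}
In \cite{CPV} the term $\nabla W\star(\rho\nabla\phi)$ is printed with the opposite sign. The sign in \eqref{system} is the one given by the first variation; see \eqref{variation}. Our proof of Theorem \ref{thm:main}(a) applies to both signs, and part (d) concerns all bounded controls, so the example does not depend on this choice.
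\end{remark}

For regular kernels, the existence of optimal controls and the first order conditions were obtained in \cite{ACFK}. For Newtonian attraction in higher dimensions, the closest result we know is due to Chen, Wang and Wang \cite{CWW}. They find an optimal control in $\Rr^d$ for initial data small in $L^{d/2}$; their control is a source in the Poisson equation, and it ranges over a prescribed bounded set. Theorem \ref{thm:pos} needs a short horizon, but no smallness of the data and no a priori bound on the competitors. Uncontrolled equations with irregular kernels are treated in \cite{CSS}.

The infimum of $\Ac/4$ over the controls which produce a given path is the Dawson-G\"artner functional \cite{DG}; see \cite{JSW} for large deviations with a weak Keller-Segel attraction. Theorem \ref{thm:main}(c) says that, for our potential, this functional fails to be lower semicontinuous at every smooth positive path at which it does not vanish. The nearest phenomenon we know is in the work of Heydecker \cite{Hey} on the Kipnis-Marchioro-Presutti process, where many spikes are moved at vanishing cost when $d\geq3$. There the cause is a quadratic mobility. Here the mobility is linear, and the spikes have to be held together and fed by the interaction.

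Several ideas in the proofs come from elsewhere. The critical size of the traps and the resulting absorption term are those of Cioranescu and Murat \cite{CM}. Growing particles in a diffusing field were homogenized by Niethammer \cite{Nie}. That homogenization can destroy optimal controls is known for control in the coefficients \cite{Mur} and in shape optimization \cite{BDM}. Gaussian clusters for short range attraction appear in \cite{GPY}. The proof of Theorem \ref{thm:pos} uses truncated relative entropies, in the spirit of \cite{Fis}.

The specific difficulty in Theorem \ref{thm:main} is that the traps must be built out of the population itself. Compressing a fixed amount of mass to a fine scale has a divergent cost. We therefore compress only a vanishing fraction of the mass, and let the attraction supply the rest.

The paper is organized as follows. Section \ref{sec:setup} defines $W_*$ and states the two propositions behind Theorem \ref{thm:main}. Section \ref{sec:wp} deals with well-posedness. Section \ref{sec:cell} studies a single cluster, and Section \ref{sec:two} assembles many clusters into a controlled trajectory. The theorems are proved in Sections \ref{sec:main} and \ref{sec:pos}.

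\section{Set up and outline of the proof}\label{sec:setup}

\begin{definition}[Admissible pair]
A pair $(\rho,F)$ is admissible if $\rho,F\in L^\infty(\td\times(0,T))$ and \eqref{state} holds in the sense of distributions. It is smooth if $\rho$ and $F$ are $C^\infty$ on $\td\times[0,T]$.
\end{definition}

The drift of an admissible pair is bounded. By linear theory \cite{LSU}, $\rho$ is then a continuous and strictly positive probability density, and $\rho\in L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$. Under {\bf(H2)},
\[
U(\cdot,\rho)=L_0(\cdot,\chi\star\rho)+\chi\star\big(\rho\,\partial_zL_0(\cdot,\chi\star\rho)\big),
\]
where $z$ is the second argument of $L_0$. On probability densities $U$ is bounded in every $C^n(\td)$, and
\begin{equation}\label{taylor}
\Big|\int L(x,\rho)\rho-\int L(x,\bar\rho)\bar\rho-\int U(x,\bar\rho)(\rho-\bar\rho)\Big|\leq C\|\rho-\bar\rho\|_{L^1}^2 .
\end{equation}
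Integrals without a domain are taken over $\td$, or over $\Rr^d$ for compactly supported profiles. We identify a radial function with its profile in the variable $s=|x|$.

The first proposition says that solvability survives perturbations of the potential which are small in $W^{1,1}$.

\begin{proposition}[Well-posedness]\label{prop:wp}
For each $N\geq1$ there is $\varepsilon_N>0$, depending only on $N$ and $d$, with the following property. Assume {\bf(H1)-(H3)}, and let $W=W^\flat+W^\sharp$ with $\|\nabla W^\sharp\|_{L^1}\leq\varepsilon_N$. Suppose that $T$, $\|W^\flat\|_{C^2}$, $\|\rho_0\|_{C^1}$ and $\|\phi_T\|_{C^2}$ are at most $N$, and that $\|U(\cdot,\rho)\|_{C^1}\leq N$ for all probability densities. Then \eqref{system} has a smooth solution. Moreover, each $F$ with $\|F\|_\infty\leq N$ belongs to exactly one admissible pair, and $F\mapsto\rho$ is Lipschitz from this ball to $L^\infty$.
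\end{proposition}

We now describe the potential. Put $S(s)=|\partial B_s|$ and $\Gamma(s)=\int_s^\infty S^{-1}$, so that $\Gamma$ is the Newtonian kernel. For small $h>0$ set
\begin{equation}\label{param}
\Lambda=\log\frac1h,\quad K=\min\Big\{\Lambda,\frac{S(1)}2\omega(h)\log\Lambda\Big\},\quad M_0=\Lambda^{-8},\quad m_0=M_0h^d,\quad\ell=\frac h\Lambda ,
\end{equation}
and define two radii $R$ and $r$ by
\begin{equation}\label{radii}
\Gamma(R)=h^{-d},\qquad Km_0\Gamma(r)=\Lambda^3 .
\end{equation}
Thus $R$ is a constant times $h^{d/(d-2)}$ and $(r/R)^{d-2}=K\Lambda^{-11}$. As $h\to0$ we have $r\ll R\ll\ell\ll h$ and $K/\log\Lambda\to\infty$.

We write $A\la B$ if $A\leq C\Lambda^CB$ for some $C$ independent of $h$. A quantity is \emph{negligible} if it is $O(\Lambda^{-n})$ for every $n$. Positive powers of $h$ are negligible, and so is the product of a negligible quantity and one which is $\la1$.

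Fix a smooth nonincreasing function $\zeta$ with $\zeta=1$ on $[0,\frac12]$, $\zeta>0$ on $[0,1)$ and $\zeta=0$ on $[1,\infty)$. Fix a smooth nondecreasing function $q$ with $q(s)=s^d$ on $[0,\frac12]$ and $q=1$ on $[1,\infty)$. The building block is the smooth radial function $w$ given by
\begin{equation}\label{block}
w'(s)=K\,\frac{q(s/r)\,\zeta(s/R)}{S(s)},\qquad w(s)=0\ \text{ for }s\geq R.
\end{equation}
It is quadratic in $B_{r/2}$, and its force is $K$ times the Newtonian one in $B_{R/2}\setminus B_r$. From the definition,
\begin{equation}\label{wbounds}
\|\nabla w\|_{L^1}\leq KR,\qquad|\nabla^nw(x)|\leq CK\max\{|x|,r\}^{2-d-n}\quad(n=0,1,2).
\end{equation}
Let $w_k$ be the block with $h=h_k$, index its parameters in the same way, and put $N_k=k+\|w_1+\dots+w_k\|_{C^2}$. Since $KR\to0$ as $h\to0$, we can choose the $h_k$ recursively, so small that $R_1<R_0$, $8r_k\leq R_k\leq h_k$ and
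\begin{equation}\label{lacunary}
R_{k+1}\leq\frac{r_k}4,\qquad\Lambda_{k+1}\geq N_k,\qquad\sum_{j>k}K_jR_j\leq\min\big\{\varepsilon_{N_k},e^{-\Lambda_k^2}\big\}.
\end{equation}
We define
\[
W_*:=\sum_{k\geq1}w_k .
\]

The next proposition is the core of the paper. It splits a density $\mu$ into a gas $\mu-\sigma$, which diffuses, and a condensed phase $\sigma$, which does not. The condensed phase consists of clusters with rescaled number density $\kappa$ and velocity $v$.

\begin{proposition}[Two-phase trajectories]\label{prop:two}
Let $W=W_0+W_*$ with $W_0$ smooth and even, let $(\mu,\bar F)$ be a smooth admissible pair, and put $b=\nabla W\star\mu$. Let $0<t_0<T$, and let $v$, $\kappa\geq0$ and $\sigma$ be smooth on $\td\times[t_0,T]$, with
\begin{equation}\label{twophase}
\kappa_t+\div(\kappa v)=0,\qquad\sigma_t+\div(\sigma v)=\kappa(\mu-\sigma),\qquad\sigma(\cdot,t_0)=0,\qquad\sigma<\mu .
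\end{equation}
Then there are smooth admissible pairs such that $\rho_k\rightharpoonup\mu$ and
\begin{equation}\label{bound}
\limsup_{k\to\infty}\Ac(\rho_k,F_k)\leq\int_0^{t_0}\!\!\!\int|\bar F|^2\mu+\int_{t_0}^T\!\!\int\bigg[\frac{|\mu\bar F+\nabla\sigma+\sigma(v+b)|^2}{\mu-\sigma}+\sigma|v+b|^2\bigg].
\end{equation}
\end{proposition}

Let us outline the construction. The pair $(\rho_k,F_k)$ exploits the block $w_k$ and uses about $h^{-d}$ clusters. A cluster of mass $Mh^d$ absorbs the surrounding gas at a rate of at least $c\min\{KM,1\}h^d$. Creating all the clusters with $M=M_0$ costs $O(M_0\Lambda^7)=O(1/\Lambda)$. They then grow exponentially, and $KM$ reaches $1$ within a time $O(\log\Lambda/K)$. We need this time to vanish, and this is the only reason for the iterated logarithm in \eqref{size}. Afterwards each cluster acts as a perfectly absorbing ball of radius $R$ and capacity $h^d$, which produces the term $\kappa(\mu-\sigma)$ in \eqref{twophase}.

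\section{Well-posedness for the state equation and the system}\label{sec:wp}

We use the estimate $\|\nabla e^{t\Delta}f\|_{C^n}\leq Ct^{-1/2}\|f\|_{C^n}$ and Gronwall's inequality with the kernel $t^{-1/2}$; see \cite[Lemma 7.1.1]{Hen}. Let $\mathcal X=C([0,T];C^1(\td;\Rr\times\Rr^d))$. For $\lambda\in[0,1]$, define $\mathcal T_\lambda(\rho,p)=(\tilde\rho,\nabla\phi)$ by
\begin{align*}
\tilde\rho(t)&=e^{t\Delta}\rho_0+\lambda\int_0^t\div e^{(t-s)\Delta}\big[\rho\,(\nabla W\star\rho+p)\big]ds,\\
\phi(t)&=e^{(T-t)\Delta}\phi_T+\lambda\int_t^Te^{(s-t)\Delta}\Big[U(\cdot,\rho)-\frac{|p|^2}2-(\nabla W\star\rho)\cdot p+\nabla W\star(\rho p)\Big]ds.
\end{align*}
Convolution with $\nabla W\in L^1$ preserves every H\"older space, so the brackets are bounded and Lipschitz on bounded subsets of $\mathcal X$. The operators $\int\nabla e^{(t-s)\Delta}ds$ gain any fraction of a space derivative less than one, together with some H\"older regularity in time. Hence $\mathcal T_\lambda$ is a compact homotopy on $\mathcal X$.

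Iterating this gain shows that every bounded fixed point is smooth in $x$, and then in $t$ by the equations. For such a fixed point $\rho$ is a probability density, and for $\lambda=1$ the pair $(\phi,\rho)$ solves \eqref{system}.

\begin{proof}[Proof of Proposition \ref{prop:wp}]
Let $(\rho,p)$ be a fixed point of $\mathcal T_\lambda$ with $\|\nabla W^\sharp\|_{L^1}\|(\rho,p)\|_{\mathcal X}^2\leq1$. Note that $\|(\rho,p)\|_{\mathcal X}\geq1$, since $\rho$ has mass one. Writing $b=\nabla W\star\rho$, we have at each time
\[
\|b\|_{C^1}\leq C(N),\qquad\|\nabla W\star(\rho p)\|_{C^1}\leq C(N)(1+\|p\|_\infty).
\]
The components of $p=\nabla\phi$ satisfy
\[
-\partial_tp_i-\Delta p_i+\lambda(p+b)\cdot\nabla p_i=\lambda\big[\partial_iU-\partial_ib\cdot p+\partial_i\big(\nabla W\star(\rho p)\big)\big].
\]
The maximum principle and Gronwall's inequality give $\|p\|_\infty\leq C(N)$; this is the analogue of the Lipschitz estimate in \cite{CPV}. The $C^1$ norms of the two brackets are then at most $C(N)\|\rho\|_{C^1}$ and $C(N)(1+\|p\|_{C^1})$, respectively. Therefore $\|(\rho,p)\|_{\mathcal X}<C_*$ for some $C_*=C_*(N)\geq1$, which we also take larger than the norm of the constant map $\mathcal T_0$. If $\varepsilon_N\leq C_*^{-2}$, no $\mathcal T_\lambda$ has a fixed point on the sphere of radius $C_*$. By the homotopy invariance of the Leray-Schauder degree, $\mathcal T_1$ has a fixed point.

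Now let $\|F\|_\infty\leq N$. By contraction, the Duhamel formulation of \eqref{state} has a unique local solution, which continues as long as it stays bounded. While $\varepsilon_N\|\rho\|_\infty\leq1$, the drift is bounded by $C(N)$, and so $\|\rho\|_\infty<C_{**}(N)$. If $\varepsilon_N\leq C_{**}^{-1}$, the solution therefore exists up to time $T$. For two such controls, subtracting the Duhamel formulas and applying Gronwall's inequality gives the Lipschitz dependence.
\end{proof}

\begin{remark}\label{rem:short}
The time integrals in $\mathcal T_1$ have norm $O(\sqrt T)$. Hence, under {\bf(H1)-(H3)} alone, $\mathcal T_1$ is a contraction on a fixed ball of $\mathcal X$ when $T$ is small. This gives a smooth solution $(\phi,\bar\rho)$ of \eqref{system} for which $\sup_t\|\phi\|_{C^2}$, $\sup_t\|\bar\rho\|_{C^1}$ and $\sup1/\bar\rho$ stay bounded as $T\to0$.
\end{remark}

\section{A single cluster and its capacity}\label{sec:cell}

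Throughout this section $m=Mh^d$ with $M_0\leq M\leq\Lambda$, and all estimates are uniform in this range. Let $\gamma(y)=Z^{-1}\zeta(|y|/\Lambda)^2e^{-|y|^2/2}$, normalized to have mass one, and let $\gamma_a(x)=a^{-d}\gamma(x/a)$. The $C^2$ norm, the second moment and the Fisher information of $\gamma$ are bounded independently of $h$. A cluster of mass $m$ will have the density $m\gamma^m$, where
\[
\gamma^m:=\gamma_{a_m},\qquad a_m^2:=\frac{S(1)r^d}{Km}=\frac{r^2}{(d-2)\Lambda^3}\frac{M_0}M .
\]
Thus $R\la a_m$, the support of $\gamma^m$ lies in $B_{r/4}$, and
\begin{equation}\label{dgamma}
m\,\partial_m\gamma^m=\tfrac12\div(x\gamma^m).
\end{equation}

The cluster generates the potential $V_m=m\,w\star\gamma^m$, which vanishes outside $B_{R+r}$. It is radial and nondecreasing, because the convolution of the radially nonincreasing functions $-w$ and $\gamma^m$ is radially nonincreasing. Set
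\[
\theta_m(s)=\int_{B_s}\gamma^m,\qquad\vartheta_m(s)=\theta_m(s)\zeta(s/\ell),\qquad I(m)=\int_0^\infty\frac{e^{V_m}\vartheta_m}S\,ds,\qquad\capa(m)=\frac{1-e^{V_m(0)}}{I(m)} .
\]
The profile of the gas around the cluster will be
\begin{equation}\label{u}
u_m(s)=e^{V_m(0)-V_m(s)}+\capa(m)\int_0^se^{V_m(s')-V_m(s)}\frac{\vartheta_m(s')}{S(s')}\,ds' .
\end{equation}
This function is smooth in $(x,m)$. It equals $1$ at the origin and outside $B_\ell$, and it solves $u_m'+V_m'u_m=\capa(m)\vartheta_m/S$. Consequently the field $Y_m:=\nabla u_m+u_m\nabla V_m$ is supported in $\overline{B_\ell}$, and
\begin{equation}\label{divY}
\div Y_m=\capa(m)\,(\gamma^m-\eta).
\end{equation}
Here $\eta:=-S^{-1}\partial_s[\zeta(s/\ell)]$ is a probability density on $B_\ell$, bounded by $C\ell^{-d}$. So the gas flows into the cluster at the rate $\capa(m)$ without any control.

\begin{proposition}\label{prop:cell}
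Let $\cc(M)=h^{-d}\capa(Mh^d)$. As $h\to0$:
\begin{enumerate}
\item[(i)] $C^{-1}\min\{KM,1\}\leq\cc(M)\leq2$, and $\cc\to1$ uniformly on $[\delta,\Lambda]$ for every $\delta>0$;
\item[(ii)] $1\la u_m\la1$, $|m\partial_mu_m|\la1$ and $|\cc'(M)|\la1$;
\item[(iii)] $\int\big(|u_m-1|+|m\partial_mu_m|\big)dx\la h^{d+2}$ and $\int\big(|\nabla u_m|^2+|\nabla V_m|^2\big)dx\la h^d$;
\item[(iv)] $\int|\nabla\gamma^m+\gamma^m\nabla V_m|^2/\gamma^m\,dx$ is negligible.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $m$ from $V$, $\theta$, $\vartheta$ and $u$. By \eqref{block}, $\Delta w=K(\pi_1-\pi_2)$, where $\pi_1$ and $\pi_2$ are radial probability densities on $B_r$ and on $B_R\setminus B_{R/2}$. Thus $S(s)V'(s)=Km\int_{B_s}(\pi_1-\pi_2)\star\gamma^m$. Among all balls of radius $s$, the centered one has the largest $\gamma^m$-measure. It follows that
\begin{equation}\label{Vprime}
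0\leq V'\leq\frac{Km\,\theta}S,\qquad V'=\frac{Km}S\ \text{ on }[2r,R/4].
\end{equation}
Since $\theta(s)\leq\min\{1,C(s/a_m)^d\}$, we also have
\begin{equation}\label{thetaS}
\int_0^\infty\frac\theta S\,ds\leq Ca_m^{2-d}\la h^{-d}.
\end{equation}

\step{1}{The capacity} By \eqref{Vprime} and \eqref{radii},
\[
V(0)\leq V(2r)\leq-Km\big(\Gamma(2r)-\Gamma(R/4)\big)\leq-c\Lambda^3 .
\]
Hence $e^{V(0)}\to0$ and, by \eqref{thetaS}, the interval $[0,2r]$ contributes $o(1)$ to $I(m)$. On $[2r,R/4]$ the integrand equals $(e^V)'/(Km)$, so this interval contributes at most $1/(Km)$. The remainder is at most $\Gamma(R/4)$. On the other hand, $I(m)\geq\Gamma(R+r)-\Gamma(\ell/2)$. Altogether
\[
1-o(1)\leq h^dI(m)\leq\frac1{KM}+C,
\]
which gives the first part of (i).

Now let $M\geq\delta$ and fix $\lambda\in(\frac12,1)$. For $s\leq\lambda R$ we have $V(s)\leq m\,w(\lambda R+r)\leq-c_\lambda K\delta$, which tends to $-\infty$. The interval $[0,\lambda R]$ thus contributes $o(h^{-d})$ to $I(m)$, and $h^dI(m)\leq\lambda^{2-d}+o(1)$. Letting $\lambda\to1$ completes the proof of (i).

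\step{2}{The gas profile} All the exponentials in \eqref{u} are at most one, so \eqref{thetaS} gives $u\la1$. On $[0,\ell/2]$, \eqref{Vprime} yields
\[
u'\geq\frac\theta S\big(\capa(m)-Km\,u\big),
\]
while $u'\geq0$ on $[\ell/2,\infty)$. As $u(0)=1$, we obtain $u\geq\min\{1,\cc(M)/(KM)\}\geq c\Lambda^{-2}$.

From \eqref{dgamma} we get $|m\partial_mV|\leq Cm\|w\|_\infty\la1$ and $|m\partial_m\vartheta|\leq C\min\{1,(s/a_m)^d\}$. Differentiating $I(m)$ and estimating as in \eqref{thetaS}, we find $|m\partial_mI|\la h^{-d}$. Hence $|m\partial_m\capa|\la h^d$. Differentiating \eqref{u} in the same way gives $|m\partial_mu|\la1$. This proves (ii).

For $s\geq2R$ we have $u(s)=1-\capa(m)\int_s^\infty\zeta(s'/\ell)S(s')^{-1}ds'$. Together with (ii), this shows that $|u-1|+|m\partial_mu|\la h^d\Gamma(s)$ for all $s$. Integration over $B_\ell$ gives the first bound in (iii). The second follows from $|u'|+|V'|\la h^d\theta/S$ and \eqref{thetaS}.

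\step{3}{The cluster is almost in equilibrium} In $B_{r/2}$ we have $m\nabla w(x)=x/a_m^2$. Since $\gamma^m$ is centered and supported in $B_{r/4}$, it follows that $\nabla V(x)=x/a_m^2$ on its support. The integral in (iv) therefore equals
\[
\frac4{Z\Lambda^2a_m^2}\int\zeta'(|y|/\Lambda)^2e^{-|y|^2/2}dy\leq Ce^{C\Lambda-\Lambda^2/16}.\qedhere
\]
\end{proof}

\section{Growth and nucleation of clusters}\label{sec:two}

In this section we prove Proposition \ref{prop:two}. We take $h=h_k$ and $w=w_k$ with $k$ large, and we omit the index $k$. Constants may depend on $W_0$ and on the data of the proposition. All estimates are uniform in time.

We shall construct a positive density $\rho$ and a flux $j$ with $\rho_t=\div j$. Equation \eqref{state} then holds with the control
\begin{equation}\label{defF}
F:=\frac{j-\nabla\rho}\rho-\nabla W\star\rho .
\end{equation}
The flux of the given pair is $\bar\jmath=\nabla\mu+\mu(b+\bar F)$.

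Three observations will be used repeatedly. The first is the Cauchy-Schwarz inequality
\begin{equation}\label{CS}
\frac{|\sum_iE_i|^2}{\sum_i\rho_i}\leq\sum_i\frac{|E_i|^2}{\rho_i},
\end{equation}
where $E_i$ vanishes wherever $\rho_i$ does. For the second, let $\|\cdot\|_*$ be the norm dual to $W^{1,\infty}(\td)$. On differences of probability measures it is equivalent to $d_1$. If $f$ has zero mean, then
\begin{equation}\label{interp}
\|\nabla\Delta^{-1}f\|_{L^2}^2=-\int f\,\Delta^{-1}f\leq C\|f\|_*\|f\|_\infty .
\end{equation}
Third, suppose that $\rho=G+P$, where $\|G\|_\infty\la1$, $\|P\|_\infty\leq h^{-C}$ and $\|\rho-\mu\|_*$ is negligible. Then
\begin{equation}\label{force}
\nabla W\star\rho=b+\nabla w\star P+\beta,\qquad\text{with }\|\beta\|_\infty\text{ negligible}.
\end{equation}
Indeed,
\[
\beta=\nabla\Big(W_0+\sum_{n<k}w_n\Big)\star(\rho-\mu)+\nabla w\star(G-\mu)+\sum_{n>k}\nabla w_n\star(\rho-\mu).
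\]
By \eqref{wbounds} and \eqref{lacunary}, these terms are bounded by $C\Lambda\|\rho-\mu\|_*$, by $KR\|G-\mu\|_\infty$ and by $e^{-\Lambda^2}h^{-C}$, respectively. Since $\rho$ will have mass one, it is enough to estimate the action of $F+\beta$.

\begin{proof}[Proof of Proposition \ref{prop:two}]
Write $D=\partial_t+v\cdot\nabla$. Steps 1 to 4 concern the interval $[t_0,T]$, and Step 5 the preceding times.

\step{1}{The masses of the clusters} By \eqref{twophase}, $\sigma=\kappa\bar M$, where $D\bar M=\mu-\kappa\bar M>0$ and $\bar M(\cdot,t_0)=0$. Let $M$ solve
\[
DM=\cc(M)\,(\mu-\kappa M),\qquad M(\cdot,t_0)=M_0 .
\]
We claim that $M$ is well defined on $[t_0,T]$, that $M\geq M_0$, and that
\begin{equation}\label{Mconv}
\|M\|_{C^1(\td\times[t_0,T])}\leq C,\qquad M\to\bar M\ \text{ uniformly},\qquad\nabla M\to\nabla\bar M\ \text{ pointwise for }t>t_0 .
\end{equation}
Set $\Phi(M)=\int_{M_0}^MdM'/\cc(M')$. For fixed $\delta\in(0,1)$, Proposition \ref{prop:cell}(i) gives
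\[
\Phi(\delta)\leq C\delta+\frac CK\log\frac1{M_0}=C\delta+o(1),
\]
because $K/\log\Lambda\to\infty$. Since $\cc\to1$ on $[\delta,\Lambda]$, the inverse function $\Psi=\Phi^{-1}$ converges to the identity, uniformly on bounded subsets of $[0,\infty)$. Moreover $0<\Psi'=\cc\circ\Psi\leq2$, and $\Psi'\to1$ locally uniformly in $(0,\infty)$.

The equation for $\tilde M=\Phi(M)$ is $D\tilde M=\mu-\kappa\Psi(\tilde M)$, with $\tilde M(\cdot,t_0)=0$. Its right-hand side is positive when $\tilde M=0$, so the solution stays in $[0,T\sup\mu]$. Gronwall's inequality gives $\tilde M\to\bar M$ uniformly. Next,
\[
D\,\partial_i\tilde M+\partial_iv\cdot\nabla\tilde M+\kappa\Psi'(\tilde M)\,\partial_i\tilde M=\partial_i\mu-\Psi(\tilde M)\,\partial_i\kappa .
\]
The coefficients of this linear system are bounded. They converge uniformly on $[t_0+\delta,T]$ for each $\delta>0$, since $\bar M>0$ there. Hence $\nabla\tilde M\to\nabla\bar M$ uniformly, and \eqref{Mconv} follows from $M=\Psi(\tilde M)$.

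We put $g=\mu-\kappa M$. For small $h$ this function is bounded in $C^1$ and bounded below by a positive constant. By Proposition \ref{prop:cell}(ii), the Lipschitz constant of $DM=\cc(M)g$ is $\la1$. Finally,
\begin{equation}\label{gt}
g_t=\div(\bar\jmath+\kappa Mv)-\kappa\,DM .
\end{equation}

\step{2}{The positions of the clusters} Divide $\td$ into equal cubes of side comparable to $h^{1/2}$. In each cube $Q$ choose $\lfloor h^{-d}\int_Q\kappa(\cdot,t_0)\rfloor$ points, in such a way that all the chosen points $x_i$ are at mutual distance at least $ch$. This is possible because $\kappa$ is bounded. Let $\dot X_i=v(X_i,t)$ and $X_i(t_0)=x_i$.

There are at most $Ch^{-d}$ points. The flow of $v$ is bi-Lipschitz, so the balls $B_\ell(X_i(t))$ are disjoint. The same flow transports $\kappa$ and the measure $\kappa_h=h^d\sum_i\delta_{X_i}$, and therefore
\begin{equation}\label{quadrature}
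\|\kappa_h(t)-\kappa(t)\|_*\leq Ch^{1/2}.
\end{equation}
Set $m_i=h^dM(X_i,t)$ and $g_i=g(X_i,t)$, so that
\begin{equation}\label{mdot}
\dot m_i=h^dDM(X_i,t)=\capa(m_i)\,g_i .
\end{equation}
We write $\gamma_i,u_i,V_i,Y_i,\eta_i$ for $\gamma^m,u_m,V_m,Y_m,\eta$ evaluated at $m=m_i(t)$ and at the point $x-X_i(t)$.

\step{3}{The density and the flux} Define
\[
\rho=G+P,\qquad P=\sum_im_i\gamma_i,\qquad G=g+\sum_ig_i(u_i-1)+\alpha(t),
\]
where the number $\alpha(t)$ is chosen so that $\int\rho=1$. By \eqref{quadrature}, $\|P-\kappa M\|_*$ is negligible. By Proposition \ref{prop:cell}(iii), so is $\|\sum_ig_i(u_i-1)\|_{L^1}$. Hence $\alpha$ and $\|\rho-\mu\|_*$ are negligible. In $B_\ell(X_i)$ we have
\begin{equation}\label{Glocal}
G=g_iu_i+(g-g_i+\alpha),
\end{equation}
and the last bracket is negligible. Outside these balls $G=g+\alpha$. We conclude that
\begin{equation}\label{Gbounds}
1\la G\la1,\qquad\|\nabla G\|_{L^2}\la1,\qquad\|G-g\|_{L^2}\text{ and }\|G^{-1}-g^{-1}\|_{L^1}\text{ are negligible}.
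\end{equation}
In particular \eqref{force} applies, with $\nabla w\star P=\sum_i\nabla V_i$.

As a first approximation of the flux we take
\[
j_0=\bar\jmath+\kappa Mv+\sum_i\Big[g_iY_i-g_i(u_i-1)\dot X_i-m_i\gamma_i\dot X_i+\frac12\dot m_i(x-X_i)\gamma_i\Big].
\]
We compute $e:=\rho_t-\div j_0$ from \eqref{dgamma}, \eqref{divY}, \eqref{gt} and \eqref{mdot}. The terms $\dot m_i\gamma_i$ cancel, and we are left with
\[
e=\dot\alpha+\sum_i\big[\dot g_i(u_i-1)+g_i\dot m_i\,\partial_mu_i\big]+\Big[\sum_i\dot m_i\eta_i-\kappa\,DM\Big].
\]
Since $|\dot g_i|\leq C$ and $\dot m_i/m_i\la1$, the first sum is $\la1$ in $L^\infty$ and negligible in $L^1$. The last bracket is $\la1$ in $L^\infty$. It is negligible in $\|\cdot\|_*$, by \eqref{quadrature}, \eqref{mdot} and the Lipschitz bound on $DM$. As $e$ has zero mean, $\dot\alpha$ is negligible too. By \eqref{interp}, $\nabla\Delta^{-1}e$ is negligible in $L^2$. We set
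\[
j=j_0+\nabla\Delta^{-1}e,
\]
so that $\rho_t=\div j$ exactly.

\step{4}{The action on $[t_0,T]$} By \eqref{defF}, \eqref{force} and \eqref{Glocal}, we have $\rho(F+\beta)=E_G+E_P$, where
\begin{align*}
E_G&=E-(G-g)b-\sum_ig_i(u_i-1)\dot X_i-\sum_i(g-g_i+\alpha)\nabla V_i+\nabla\Delta^{-1}e,\\
E_P&=\sum_i\Big[-m_i\gamma_i(\dot X_i+b)+\frac12\dot m_i(x-X_i)\gamma_i-m_i(\nabla\gamma_i+\gamma_i\nabla V_i)\Big],
\end{align*}
and
\[
E=\bar\jmath+\kappa Mv-\nabla g-gb=\mu\bar F+\nabla(\kappa M)+\kappa M(v+b).
\]
The field $E$ is bounded. Proposition \ref{prop:cell}(iii) gives $\sum_i\|\nabla V_i\|_{L^2}^2\la1$, so $E_G-E$ is negligible in $L^2$. By \eqref{Gbounds},
\[
\int\frac{|E_G|^2}G=\int\frac{|E|^2}g+o(1).
\]
The second and third terms of $E_P$ make a negligible contribution to $\int|E_P|^2/P$. For the second this holds because $|x-X_i|\leq r$ on the support of $\gamma_i$. For the third it is Proposition \ref{prop:cell}(iv). Hence, by \eqref{quadrature},
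\[
\int\frac{|E_P|^2}P=\sum_im_i|v+b|^2(X_i,t)+o(1)=\int\kappa M|v+b|^2+o(1).
\]
We now use \eqref{CS}, \eqref{Mconv} and dominated convergence. They show that $\limsup\int_{t_0}^T\!\int|F|^2\rho$ is at most the last integral in \eqref{bound}.

\step{5}{Nucleation} It remains to reach the density $\rho(t_0)$ of Step 3 at a vanishing extra cost. Put
\[
P_a=m_0\sum_i\gamma_a(\cdot-x_i)=M_0\,\gamma_a\star\kappa_h(t_0),\qquad\underline a=a_{m_0},\qquad\overline a=h^{1/(4d+8)}.
\]
Then $P(t_0)=P_{\underline a}$, and $\|P_a-P_{\overline a}\|_*\leq C\overline a$ for $a\leq\overline a$. By \eqref{quadrature},
\[
\|P_{\overline a}\|_{C^1}\leq CM_0\big(1+h^{1/2}\,\overline a^{\,-d-2}\big)\leq CM_0 .
\]
The function
\[
f=G(t_0)-\mu(t_0)+P_{\overline a}=\big(\rho(t_0)-\mu(t_0)\big)+\big(P_{\overline a}-P_{\underline a}\big)
\]
has zero mean, is $\la1$ in $L^\infty$ and is negligible in $\|\cdot\|_*$. By \eqref{interp}, the number $\tau:=h+\|\nabla\Delta^{-1}f\|_{L^2}$ is negligible. Let $t_1=t_0-\tau$ and $t_2=t_1-(\overline a^2-\underline a^2)$; both are positive for small $h$. On $[0,t_2]$ we take $(\rho,F)=(\mu,\bar F)$.

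\smallskip
On $[t_2,t_1]$ we compress the clusters. Let $a(t)^2=\underline a^2+t_1-t$, and take $\rho=G+P$ with
\[
G=\mu-P_{\overline a},\qquad P=P_{a(t)},\qquad j=\bar\jmath+m_0\sum_i\frac{x-x_i}{2a^2}\,\gamma_a(x-x_i).
\]
Then $\rho_t=\div j$, $\rho(t_2)=\mu(t_2)$, and \eqref{force} applies. With $B=\nabla w\star P$,
\[
\rho(F+\beta)=\big[\bar\jmath-\nabla G-G(b+B)\big]+m_0\sum_i\Big[\Big(\frac{x-x_i}{2a^2}-b-B\Big)\gamma_a(x-x_i)-\nabla\gamma_a(x-x_i)\Big].
\]
Here $G$ is bounded in $C^1$ and bounded below, and the clusters have total mass at most $CM_0$. By \eqref{CS},
\begin{equation}\label{squeeze}
\int|F+\beta|^2\rho\leq C\big(1+\|B\|_{L^2}^2\big)+CM_0\big(a^{-2}+\|B\|_\infty^2\big).
\end{equation}
The functions $\nabla w(\cdot-x_i)$ have disjoint supports, so Young's inequality and \eqref{wbounds} give
\[
\|B\|_{L^2}^2\leq Ch^{-d}m_0^2K^2r^{2-d}\la1 .
\]
We claim that $\|B\|_\infty\leq C\Lambda^3/a$. If $\Lambda a\leq\ell/2$, the functions $\nabla w\star\gamma_a(\cdot-x_i)$ also have disjoint supports. Then \eqref{wbounds} and \eqref{radii} yield
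\[
\|B\|_\infty\leq CKm_0\max\{a,r\}^{1-d}\leq CKm_0\,r^{2-d}/a\leq C\Lambda^3/a .
\]
If $\Lambda a>\ell/2$, then $\|P\|_\infty\leq Cm_0a^{-d}\big(1+(\Lambda a/h)^d\big)\la1$, and $\|B\|_\infty\leq KR\|P\|_\infty$ is negligible. This proves the claim.

The length $t_1-t_2$ is negligible, and $\int_{t_2}^{t_1}a^{-2}dt=2\log(\overline a/\underline a)\leq C\Lambda$. By \eqref{squeeze}, the action on $[t_2,t_1]$ is at most $o(1)+CM_0\Lambda^7$, which tends to zero.

\smallskip
On $[t_1,t_0]$ we adjust the gas. Let $\lambda=(t-t_1)/\tau$, and take $\rho=G+P$ with
\[
G=\mu-P_{\overline a}+\lambda f,\qquad P=P_{\underline a},\qquad j=\bar\jmath+\tau^{-1}\nabla\Delta^{-1}f .
\]
Then $\rho_t=\div j$, and $\rho$ matches the neighboring pieces at $t_1$ and $t_0$. Up to an error $O(\tau)$ in $L^\infty$, the function $G$ is a convex combination of $\mu(t_0)-P_{\overline a}$ and the function $G(t_0)$ of Step 3. Hence $1\la G\la1$. Also $\|\nabla G\|_{L^2}\la1$, $\|j\|_{L^2}\leq C$, and \eqref{force} applies. With $\gamma_i$ and $V_i$ taken at time $t_0$,
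\[
\rho(F+\beta)=\Big[j-\nabla G-G\Big(b+\sum_i\nabla V_i\Big)\Big]-m_0\sum_i\big[\gamma_ib+\nabla\gamma_i+\gamma_i\nabla V_i\big].
\]
By \eqref{CS} and Proposition \ref{prop:cell}, $\int|F|^2\rho\la1$. Since $\tau$ is negligible, so is the action on $[t_1,t_0]$.

\step{6}{Smoothing in time} We have obtained admissible pairs which satisfy \eqref{bound} and $\rho\rightharpoonup\mu$. They are smooth on each of the four closed time intervals, and $\rho$ is continuous at the three junctions. Let $\mathsf t(t)$ be smooth, with $0\leq\mathsf t'\leq2$, equal to $t$ outside the $\delta$-neighborhoods of the junctions, and identically equal to each junction time near that time. The density $\rho(\mathsf t(t))$ and the flux $\mathsf t'(t)j(\mathsf t(t))$ define a smooth admissible pair through \eqref{defF}. For fixed $h$, the action and the density change by $O(\delta)$. We conclude by taking $\delta=\delta(h)$ small enough.
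\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We verify \eqref{size} and then the four assertions in turn.

\step{1}{Size of the potential and part (a)} Away from the origin the sum defining $W_*$ is locally finite. So $W_*$ is smooth there, radial, nondecreasing and supported in $B_{R_0}$. Let $R_{k+1}\leq s<R_k$. For $j\leq k$ we have $s\leq h_j$, and therefore $K_j\leq\frac12S(1)\omega(s)\log\log(1/s)$. For $j<k$ we also have $s\leq4^{j-k}r_j$. Thus $\sum_{j\leq k}q(s/r_j)\leq2$, and \eqref{block} gives the pointwise bound in \eqref{size}.

By \eqref{wbounds}, $\|w\|_{W^{1,1}}\la R$ and $\|w\|_{W^{2,1}}\la1$. Interpolation gives $\|w\|_{W^{s,1}}\la R^{2-s}$ for $1<s<2$. These bounds are summable along the sequence $h_k$, which completes the proof of \eqref{size}.

For part (a), apply Proposition \ref{prop:wp} with $N=N_k$, $W^\flat=W_0+w_1+\dots+w_k$ and $W^\sharp=\sum_{j>k}w_j$. By \eqref{lacunary}, its hypotheses hold once $k$ is large in terms of $W_0$, $T$, the data and $\|F\|_\infty$.

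\step{2}{Part (b)} The function $\mu$ is positive, since it is transported by the smooth field $v=-(b+F_0)$, where $b=\nabla W\star\mu$. With $\bar F=F_0-\nabla\log\mu$, the pair $(\mu,\bar F)$ is smooth and admissible. Fix $t_0\in(0,T)$ and $n\geq1$, and let $\Theta$ solve $D\Theta=\mu$ with $\Theta(\cdot,t_0)=0$. Then \eqref{twophase} holds with
\[
\kappa=n\mu,\qquad\sigma=\mu-g,\qquad g=\mu\,e^{-n\Theta}.
\]
The last integrand in \eqref{bound} equals
\[
\frac{|gF_0-\nabla g|^2}g+\sigma|F_0|^2=\mu|F_0|^2-2F_0\cdot\nabla g+\frac{|\nabla g|^2}g .
\]
We have $\Theta\geq c(t-t_0)$ and $|\nabla\Theta|\leq C(t-t_0)$, with constants independent of $n$ and $t_0$. So the last two terms are bounded by $Ce^{-cn(t-t_0)/2}$. The right-hand side of \eqref{bound} is therefore at most $\Ac(\mu,F_0)+C(t_0+1/n)$. We let $t_0\to0$ and $n\to\infty$, and take a diagonal sequence.

\step{3}{Part (c)} Suppose first that $\div\bar F\equiv0$. For small $\varepsilon>0$, the control $(1-\varepsilon/\mu)\bar F$ produces the same density $\mu$ with a strictly smaller action, and we are done.

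Assume now that $\div\bar F\not\equiv0$, and take $v=-(b+\bar F)$. The right-hand side of \eqref{bound} becomes
\begin{equation}\label{gain}
\Ac(\mu,\bar F)-2\int_{t_0}^T\!\!\int\sigma\div\bar F+\int_{t_0}^T\!\!\int\frac{|\nabla\sigma|^2}{\mu-\sigma}.
\end{equation}
Write $D^*f=f_t+\div(fv)$, so that $\frac d{dt}\int f\xi=\int(\xi D^*f+fD\xi)$. Let $\kappa=\varepsilon\kappa_1$, where $\kappa_1\geq0$ and $D^*\kappa_1=0$. Then $\sigma=\varepsilon\sigma_1+O(\varepsilon^2)$ in $C^1$, where $D^*\sigma_1=\kappa_1\mu$ and $\sigma_1(\cdot,t_0)=0$. In particular $\sigma<\mu$ for small $\varepsilon$. Define $\xi_1$ and $\xi_2$ on $\td\times[0,T]$ by
\[
-D\xi_1=\div\bar F,\qquad-D\xi_2=\mu\xi_1,\qquad\xi_1(\cdot,T)=\xi_2(\cdot,T)=0 .
\]
Two integrations by parts give
\[
\int_{t_0}^T\!\!\int\sigma_1\div\bar F=\int_{t_0}^T\!\!\int\kappa_1\mu\xi_1=\int\kappa_1(\cdot,t_0)\,\xi_2(\cdot,t_0).
\]
If $\xi_2$ is positive somewhere, we can choose $t_0\in(0,T)$ and $\kappa_1(\cdot,t_0)$ so that this quantity is positive. Then \eqref{gain} is smaller than $\Ac(\mu,\bar F)$ for small $\varepsilon$, and Proposition \ref{prop:two} gives (c).

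It remains to exclude the case $\xi_2\leq0$. In that case $y(t):=-\int\xi_2/\mu$ is comparable to $\|\xi_2(t)\|_{L^1}$. For every smooth $f$ we then have
\begin{equation}\label{moment}
\frac d{dt}\int\frac{f\xi_2}\mu=\int\xi_2\,D^*\Big(\frac f\mu\Big)-\int f\xi_1=-\int f\xi_1+O(y).
\end{equation}
Since $\div\bar F$ has zero mean, $\frac d{dt}\int\xi_1=\int\xi_1\div v$. Integrating \eqref{moment} over $(t,T)$ with $f=\div v$, we get $|\int\xi_1(t)|\leq C\big(y(t)+\int_t^Ty\big)$. Now \eqref{moment} with $f=1$ yields
\[
|y'(t)|\leq C\Big(y(t)+\int_t^Ty\Big),\qquad y(T)=0 .
\]
By Gronwall's inequality, $y\equiv0$. Hence $\xi_2$, $\xi_1$ and $\div\bar F$ all vanish, which is a contradiction.

\step{4}{Part (d)} Suppose that $(\bar\rho,\bar F)$ minimizes $J$. We first show that it is smooth. Let $\bar b=\nabla W\star\bar\rho$, and let $\phi$ solve the linear problem
\[
-\phi_t-\Delta\phi+(\bar b+\bar F)\cdot\nabla\phi-\nabla W\star(\bar\rho\nabla\phi)=U(x,\bar\rho)+\tfrac12|\bar F|^2,\qquad\phi(\cdot,T)=\phi_T .
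\]
Duhamel's formula gives a solution with bounded gradient, and then $\phi_t,\nabla^2\phi\in L^2$. Let $(\rho,F)$ be admissible and put $\nu=\rho-\bar\rho$. Because $\nabla W$ is odd,
\begin{equation}\label{odd}
\int\bar\rho\,\nabla\phi\cdot(\nabla W\star\nu)=-\int\nu\;\nabla W\star(\bar\rho\nabla\phi).
\end{equation}
Testing the equation for $\nu$ with $\phi$, we obtain
\[
\frac d{dt}\int\phi\nu=-\int\Big(U(x,\bar\rho)+\frac12|\bar F|^2\Big)\nu-\int\nabla\phi\cdot(F-\bar F)\rho-\int\nu\,\nabla\phi\cdot(\nabla W\star\nu).
\]
Together with \eqref{taylor}, this gives
\begin{equation}\label{variation}
J(\rho,F)-J(\bar\rho,\bar F)=\int_0^T\!\!\!\int\Big[\frac{|F|^2}2-\frac{|\bar F|^2}2-\nabla\phi\cdot(F-\bar F)\Big]\rho+O\big(\|\nu\|_\infty^2\big).
\end{equation}
Take $F=\bar F+\varepsilon(\nabla\phi-\bar F)$. By Proposition \ref{prop:wp}, applied as in Step 1, $\|\nu\|_\infty\leq C\varepsilon$. So \eqref{variation} equals $-\varepsilon\int_0^T\!\int|\nabla\phi-\bar F|^2\bar\rho+O(\varepsilon^2)$, and minimality forces $\bar F=\nabla\phi$.

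Thus $(\bar\rho,\nabla\phi)$ is a bounded fixed point of $\mathcal T_1$, and it is smooth by Section \ref{sec:wp}. Moreover $\bar F(\cdot,T)=\nabla\phi_T\not\equiv0$. Part (c) now provides admissible pairs with $\limsup J(\rho_k,F_k)<J(\bar\rho,\bar F)$, contrary to minimality.
\end{proof}

\begin{remark}
In general, admitting unbounded controls does not restore existence. Choose a multiple $W_0$ of $\cos2\pi x_1$ such that $W\star\cos2\pi x_1=0$. Let
\[
\rho_0=1+\tfrac12\cos2\pi x_1,\qquad\phi_T=0,\qquad L(x,\rho)=|\chi\star(\rho-\rho_0)(x)|^2,
\]
where $\chi$ is a heat kernel. Theorem \ref{thm:main}(b), with $\mu\equiv\rho_0$ and $F_0=0$, shows that $\inf J=0$. Suppose that a distributional solution of \eqref{state}, with $\rho(t)$ a probability density, had zero cost. Then $F\rho=0$. Also, for almost every $t$, the analytic function $\chi\star(\rho-\rho_0)$ would vanish on a set of positive measure, and so $\rho(t)=\rho_0$. This is impossible, because $\nabla W\star\rho_0=0$ and $\Delta\rho_0\not\equiv0$.
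\end{remark}

\section{Proof of Theorem \ref{thm:pos}}\label{sec:pos}

Under Newtonian attraction a competitor may be highly concentrated. We therefore compare it with the smooth pair through functionals which grow at most linearly in the density.

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $(\bar\rho,\bar F)$ be smooth and admissible, and let $(\rho,F)$ be admissible. Put $\bar b=\nabla W\star\bar\rho$ and
\[
f=\frac\rho{\bar\rho},\qquad\nu=\rho-\bar\rho,\qquad\Xi=F-\bar F,\qquad z=\nabla W\star\nu,\qquad H(t)=\int\frac{\nu^2}{\rho+\bar\rho}.
\]
No constant below depends on $(\rho,F)$. The quantity $H$ is comparable to $\int\min\{|f-1|,|f-1|^2\}$. Moreover $\|\nu\|_{L^1}^2\leq2H$ and $\int_{\{f>2\}}\rho\leq6H$.

\step{1}{Two general facts} For $s,s'\geq0$ we have $\min\{1,s\}\,s'\leq\min\{s,s^2\}+\min\{s',s'^2\}$. By Fubini's theorem, every finite measure $\mathsf k$ therefore satisfies
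\begin{equation}\label{young}
\int\min\{1,|f-1|\}\,|\mathsf k\star\nu|\leq C\,|\mathsf k|(\td)\,H .
\end{equation}
We shall apply this with $\mathsf k=\nabla W$ and $\mathsf k=\Delta W$.

Next, $f$ is bounded, belongs to $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, and solves
\[
\bar\rho\big(f_t-\Delta f-(\bar b+\bar F)\cdot\nabla f\big)-2\nabla\bar\rho\cdot\nabla f=\div\big(\rho\,(\Xi+z)\big).
\]
Let $\varphi$ and $\psi$ be smooth, and set $\Pi(f)=\int_1^fs\,\psi''(s)\,ds$. Testing with $\varphi\,\psi'(f)$ gives
\begin{equation}\label{renorm}
\begin{split}
\frac d{dt}\int\varphi\,\psi(f)\bar\rho={}&\int\big(\varphi_t+\Delta\varphi-(\bar b+\bar F)\cdot\nabla\varphi\big)\psi(f)\bar\rho
-\int\varphi\,\psi''(f)\big(|\nabla f|^2+f\,\nabla f\cdot\Xi\big)\bar\rho\\
&-\int\psi'(f)\,\nabla\varphi\cdot(\Xi+z)\,\rho+\int\Pi(f)\div(\varphi\bar\rho z).
\end{split}
\end{equation}
If $s\psi''(s)$ is bounded and integrable on $(0,\infty)$, then $|\Pi(f)|\leq C\min\{1,|f-1|\}$. Since $\div z=\Delta W\star\nu$, the last term in \eqref{renorm} is then $O(H)$, by \eqref{young}. This is the only use of the hypothesis on $\Delta W$. We also note that
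\begin{equation}\label{square}
\big(|\nabla f|^2+f\,\nabla f\cdot\Xi\big)\bar\rho\geq-\tfrac14f\,|\Xi|^2\rho .
\end{equation}

\step{2}{Stability} Take $\varphi=1$ and $\psi(s)=(s-1)^2/(s+1)$. Then $\int\psi(f)\bar\rho=H$ and $\psi''(s)=8(s+1)^{-3}$. By \eqref{renorm} and \eqref{square}, $H'\leq CH+\int|\Xi|^2\rho$. As $H(0)=0$,
\begin{equation}\label{stab}
H(t)\leq e^{Ct}\int_0^t\!\!\int|\Xi|^2\rho ,
\end{equation}
where $C$ depends only on $W$, $\sup_t\|\bar\rho\|_{C^1}$ and $\sup1/\bar\rho$. This proves (a).

\step{3}{Optimality} Let $(\phi,\bar\rho)$ be the solution from Remark \ref{rem:short}, and take $\bar F=\nabla\phi$. Adding a constant to $\phi_T$, we may assume that $0\leq\phi\leq C_0$, with $C_0$ independent of the small horizon $T$. Because $\int^\infty ds/s=\infty$, there is a smooth concave nondecreasing function $\psi$ such that
\[
\psi(s)=s-1\ \text{ on }[0,2],\qquad\psi'(s)=0\ \text{ for large }s,\qquad s|\psi''(s)|\leq1/C_0 .
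\]
We use \eqref{renorm} with this $\psi$ and with $\varphi=\phi$. Put $\Upsilon=U(x,\bar\rho)+\frac12|\nabla\phi|^2$.

By \eqref{system} and the bound $0\leq f-1-\psi(f)\leq f\,\mathbf 1_{\{f>2\}}$, the first term of \eqref{renorm} equals
\[
-\int\big(\Upsilon+\nabla W\star(\bar\rho\nabla\phi)\big)\nu+O(H).
\]
Since $-\phi\,\psi''\geq0$, inequality \eqref{square} shows that the second term is at least $-\frac14\int|\Xi|^2\rho$. In the third term, $|\psi'(f)-1|\leq\mathbf 1_{\{f>2\}}$ gives
\[
-\int\psi'(f)\,\nabla\phi\cdot\Xi\,\rho\geq-\int\nabla\phi\cdot\Xi\,\rho-\frac18\int|\Xi|^2\rho-CH .
\]
Also $|f\psi'(f)-1|\leq C\min\{1,|f-1|\}$, so \eqref{young} and \eqref{odd} give
\[
-\int\psi'(f)\,\nabla\phi\cdot z\,\rho=\int\nu\;\nabla W\star(\bar\rho\nabla\phi)+O(H).
\]
The two nonlocal contributions cancel. We integrate in time, and use $\psi(f)=0$ at $t=0$ and $\phi_T\nu\geq\phi_T\psi(f)\bar\rho$ at $t=T$. This yields
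\[
\int\phi_T\,\nu(T)\geq-\int_0^T\!\!\!\int\Big[\Upsilon\nu+\nabla\phi\cdot\Xi\,\rho+\frac38|\Xi|^2\rho\Big]-C\int_0^TH\,dt .
\]
On the other hand, expanding $|F|^2=|\nabla\phi+\Xi|^2$ and using \eqref{taylor},
\[
J(\rho,F)-J(\bar\rho,\bar F)\geq\int\phi_T\,\nu(T)+\int_0^T\!\!\!\int\Big[\Upsilon\nu+\nabla\phi\cdot\Xi\,\rho+\frac12|\Xi|^2\rho\Big]-C\int_0^TH\,dt .
\]
Combining these inequalities with \eqref{stab}, we arrive at
\[
J(\rho,F)-J(\bar\rho,\bar F)\geq\Big(\frac18-CTe^{CT}\Big)\int_0^T\!\!\!\int|F-\bar F|^2\rho .
\]
By Remark \ref{rem:short}, $C$ stays bounded as $T\to0$, so the coefficient is positive for $T\leq T_0$. Hence $(\bar\rho,\nabla\phi)$ minimizes $J$. Any other minimizer has $F=\bar F$ almost everywhere, and then $\rho=\bar\rho$ by \eqref{stab}. This proves (b).
\end{proof}

\end{document}
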